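# A SHORT PROOF OF THE SAMPLE COMPLEXITY OF DETERMINANTAL CORESETS

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large data set by a small weighted sample on which every query has nearly the same cost. Simon-Onfroy proposed that, for Lipschitz queries of bounded pseudo-dimension on $d$-dimensional data, a polynomial determinantal point process (DPP) yields $\varepsilon$-coresets of size about $\varepsilon^{-2/(1+1/d)}$. His argument depends on a conjecture, and later proofs restrict both the queries and the range of $\varepsilon$.

We give a short proof that needs neither the conjecture nor these restrictions. Counting monomials bounds the variance, whatever weight defines the DPP. Exponential tilting only changes that weight, so Gaussian tails follow. A grid and the Sauer–Shelah lemma then handle all queries.

We first recall the statement and the sampler, then treat the variance, a fixed query, and all queries. A separate section shows that the proposed tail bound fails if it is read with the exact variance, and corrects that version.

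# Chapter 1. Introduction to the coreset bound

## 1.1 Motivations

Consider a multiset $\mathcal X$ of $n$ points of $[-1,1]^d$, and a set $\mathcal F$ of queries $f:\mathcal X\to\mathbb R_+$ with costs $L(f):=\sum_{x\in\mathcal X}f(x)>0$. A random subset $\mathcal S$ of size $m$ provides the estimates
$$\hat L_{\mathcal S}(f):=\sum_{x\in\mathcal S}\frac{f(x)}{\mathbb P[x\in\mathcal S]}.$$
It is an *$\varepsilon$-coreset* if $|\hat L_{\mathcal S}(f)-L(f)|\le\varepsilon L(f)$ for all $f\in\mathcal F$.

Our subject is Theorem 10 of Simon-Onfroy's report, hereafter *the report*. It concerns the DPP of section 2.2, and normalized queries with Lipschitz constant $\ell$, upper bound $M$ and pseudo-dimension $d'$, in the sense of section 4.1. It asserts that for $\varepsilon\in(0,M]$,
$$\mathbb P[\mathcal S\text{ is not an }\varepsilon\text{-coreset}]\le16\left(\frac{8eM}{\varepsilon}\right)^{2d'}\exp\left(-\frac{\varepsilon^2}{256AV}\right),\tag{1.1}$$
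where $A\simeq7819$. It deduces that, for $n$ sufficiently large, an $\varepsilon$-coreset is obtained with probability $1-\delta$ once
$$m\gtrsim\left(\frac{\ell^2}{\varepsilon^2}\left(d'\log\frac M\varepsilon+\log\frac1\delta\right)\right)^{\frac1{1+1/d}}.\tag{1.2}$$
As in the report, $\gtrsim$ hides a factor depending on $d$ and numerical constants inside the logarithms.

The report introduces $V$ as a supremum $V_*$ of exact variances, and uses it through the estimate
$$V=\ell^2\,\mathcal O(m^{-1-1/d})+\mathcal O(n^{-1/2}).\tag{1.3}$$
Our theorem 2 proves (1.2), and proves (1.1) for every $\varepsilon\in(0,M]$ with $V$ as in (1.3). With $V=V_*$, inequality (1.1) is false in general. Section 4.5, which the main proof does not use, gives a counterexample and a corrected inequality.

## 1.2 State-of-the-art results

Tremblay, Barthelmé, and Amblard 2019 brought DPPs to the coreset problem. The report aims at a faster rate by combining five ingredients:

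- the variance estimate of Bardenet, Ghosh, and Lin 2021, obtained by comparison with a continuous DPP;
- the inequality of Breuer and Duits 2013, obtained by expanding a Fredholm determinant;
- a symmetrization lemma;
- the packing bounds of Pollard and Haussler;
- its Conjecture 1, a union bound over a random cover, which turns out to be false (section 4.5).

The closest complete result is Theorem 6 of Bardenet, Ghosh, Simon-Onfroy, and Tran 2024. It keeps the first ingredient and generalizes the second. It requires $\varepsilon=\mathcal O(m^{-1/d})$, and replaces pseudo-dimension by a finite-dimensional span or a Lipschitz parametrization. Chakraborty, Mukherjee, Revankar, and Tran 2026 work under similar restrictions. Jaquard and Keriven 2026 and Tran, Gupta, Bardenet, and Ghosh 2026 give other ways of transferring variance bounds from continuous to discrete DPPs. We know of no earlier complete proof under the pseudo-dimension assumption.

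Our main proof uses none of the five ingredients. Besides the definition of a projective DPP, it needs only the following classical fact. The *pseudo-dimension* of $\mathcal H\subseteq\mathbb R^{\mathcal X}$ is the largest number of tests "$h(x)\ge t$" on which the functions $h\in\mathcal H$ produce every pattern of answers.

**Sauer–Shelah lemma** (Sauer 1972; Shelah 1972). *If $\operatorname{pdim}\mathcal H\le d'$, then $\mathcal H$ produces at most $\sum_{i\le d'}\binom Ni$ patterns on any $N$ tests.*

For every $\lambda\ge1$, this number is at most
$$\lambda^{d'}\sum_i\binom Ni\lambda^{-i}\le\lambda^{d'}e^{N/\lambda}.\tag{1.4}$$

# Chapter 2. Polynomial determinantal point processes

## 2.1 Definition

Let $P$ be an orthogonal projection of rank $m$ in $\mathbb R^{\mathcal X}$. The *projective DPP* $\mathcal S\sim\mathcal{DPP}(P)$ is the random $m$-element subset satisfying $\mathbb P[J\subseteq\mathcal S]=\det P_J$ for all $J\subseteq\mathcal X$. We write
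$$\mu_{\mathcal S}(h):=\frac1m\sum_{x\in\mathcal S}h(x),\qquad\mu(h):=\mathbb E[\mu_{\mathcal S}(h)],\qquad\Delta(h):=|\mu_{\mathcal S}(h)-\mu(h)|.$$
Thus $\mu$ is the probability measure with masses $P_{xx}/m$.

Let $D_h$ be the diagonal matrix with entries $h(x)$. The inclusion probabilities of points and pairs give $m^2\operatorname{Var}[\mu_{\mathcal S}(h)]=\operatorname{Tr}(D_h^2P)-\operatorname{Tr}(D_hPD_hP)$. Since $P=P^\top=P^2$, this reads
$$m^2\operatorname{Var}[\mu_{\mathcal S}(h)]=\frac12\sum_{x,y}(h(x)-h(y))^2P_{xy}^2=\|(I-P)D_hP\|_F^2,\tag{2.1}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Sort the monomials in $d$ variables by degree, breaking ties lexicographically, and list the first $m$ as $p_1,\dots,p_m$. The degree may be the total degree or the largest exponent, since both conventions are in use. In either case, every divisor of a listed monomial is listed. We assume that the $p_i$ are linearly independent on $\mathcal X$, which holds almost surely for $n\ge m$ points drawn from a density.

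**Definition 1** (Polynomial DPP). For a weight $w:\mathcal X\to(0,\infty)$, let $P_w$ be the orthogonal projection onto the span of $\sqrt w\,p_1,\dots,\sqrt w\,p_m$. We call $\mathcal{DPP}(P_w)$ the *polynomial DPP with weight $w$*.

If $B$ has these vectors as columns, then $P_w=B(B^\top B)^{-1}B^\top$. Hence, for $|J|=m$,
$$\mathbb P[\mathcal S=J]\ \propto\ \big(\det[p_i(x)]_{x\in J,\,i\le m}\big)^2\prod_{x\in J}w(x).\tag{2.2}$$

## 2.2 Example: the kernel of the report

Let $q$ be a positive probability density on the cube, and let $\varphi=(\varphi_1,\dots,\varphi_m)^\top$ be the orthonormalization of $p_1,\dots,p_m$ in $L^2(q)$. Let $\tilde\gamma$ be an estimate of the data density, positive on $\mathcal X$, and put $w:=q/\tilde\gamma$. Bardenet et al. 2021 form the rank-$m$ matrix
$$K^{(m)}_{q,\tilde\gamma}(x,y):=\sqrt{w(x)w(y)}\,\varphi(x)^\top\varphi(y),\qquad x,y\in\mathcal X,$$
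and obtain $\tilde{\boldsymbol K}_m$ by setting its nonzero eigenvalues to $1$. This is the projection onto its range, so
$$\tilde{\boldsymbol K}_m=P_w.$$
The sampler of the report is therefore exactly a polynomial DPP.

# Chapter 3. Variance arguments

The point of the next bound is that it does not depend on the weight. Lipschitz constants refer to the Euclidean distance, and $\ell>0$ throughout.

**Lemma 1** (Variance for all weights). *Let $w$ be any weight, $\mathcal S\sim\mathcal{DPP}(P_w)$, and let $h:\mathcal X\to[0,M]$ be $\ell$-Lipschitz. Then*
$$\operatorname{Var}[\mu_{\mathcal S}(h)]\le\sigma^2:=\min\left\{\frac{2d^2\ell^2}{m^{1+1/d}},\ \frac{M^2}m\right\}.$$

*Proof.* Write $P=P_w$. The second bound follows from (2.1) and $\sum_{x,y}P_{xy}^2=m$.

For the first, let $D_j$ be multiplication by the $j$-th coordinate. Applying (2.1) to $h$ and to each coordinate gives
$$m^2\operatorname{Var}[\mu_{\mathcal S}(h)]\le\ell^2\sum_{j=1}^d\|(I-P)D_jP\|_F^2\le\ell^2\sum_{j=1}^d\operatorname{rank}\big((I-P)D_jP\big),$$
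because these matrices have operator norm at most $1$.

The matrix $(I-P)D_j$ kills $\sqrt w\,p_i$ whenever the product of $p_i$ and the $j$-th variable is listed. Every listed monomial containing that variable is such a product, for exactly one $i$. So the rank is at most the number $r$ of listed monomials free of the $j$-th variable.

Let $s$ be the degree of $p_m$, so that $m\le(s+1)^d$. It suffices to prove $r\le2dm/(s+1)$, since then $r\le2dm^{1-1/d}$. For $s<d$, this follows from $r\le m$. For $s\ge d$, use that all monomials of degree less than $s$ are listed. According to the convention for the degree,
$$r\le\binom{s+d-1}{d-1}=\frac ds\binom{s+d-1}{d}\le\frac{dm}s\qquad\text{or}\qquad r\le(s+1)^{d-1}\le ds^{d-1}\le\frac{dm}s,$$
where the second case uses $(1+1/s)^{d-1}\le\prod_{i=1}^{d-1}(1+1/i)=d$. Finally $1/s\le2/(s+1)$. □

The reduction from Lipschitz functions to coordinates is standard; see Hardy 2017 and Bardenet and Hardy 2020. The rank count replaces the Christoffel–Darboux formula, which expresses the same fact when $d=1$.

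# Chapter 4. Concentration with polynomial DPPs

## 4.1 Regularity assumptions

For the kernel of section 2.2, set
$$\mathcal G_m:=\left\{x\mapsto\frac{mf(x)}{\tilde{\boldsymbol K}_m(x,x)L(f)}\ \middle|\ f\in\mathcal F\right\},\qquad\rho(x):=\frac{n\tilde{\boldsymbol K}_m(x,x)}{K^{(m)}_{q,\tilde\gamma}(x,x)},\qquad\eta:=\|\rho-1\|_\infty.$$
The factor $n$, implicit in the report, converts between the counting measure and the empirical measure. If $g\in\mathcal G_m$ comes from $f$, then $\Delta(g)=|\hat L_{\mathcal S}(f)/L(f)-1|$.

We make the report's three assumptions, though only for the value of $m$ at hand:

1. $\rho g$ is $\ell$-Lipschitz for every $g\in\mathcal G_m$;
2. $\|g\|_\infty\le M$ for every $g\in\mathcal G_m$;
3. $\operatorname{pdim}\mathcal G_m\le d'$.

**Discussing large $n$.** The report takes the two kernels to agree as $n\to\infty$ (its section 4.2), that is, $\eta\to0$. We read "$n$ sufficiently large" in this sense, and keep $\eta$ explicit in our bounds. Some control of $\rho$ is unavoidable: the query $f(x)=K^{(m)}_{q,\tilde\gamma}(x,x)$ satisfies assumption 1 for every $\ell>0$, while its $g$ is proportional to $1/\rho$.

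The convergence is easy to check. With $G:=\frac1n\sum_xw(x)\varphi(x)\varphi(x)^\top$, the formula for $P_w$ gives
$$\rho(x)=\frac{\varphi(x)^\top G^{-1}\varphi(x)}{\varphi(x)^\top\varphi(x)},\qquad\text{so that}\qquad\eta\le\|G^{-1}-I\|_{\rm op}.$$
Suppose the data are i.i.d. with a density $\gamma$ positive almost everywhere on the cube, and $\tilde\gamma$ is consistent in the sense that $\frac1n\sum_x|q/\tilde\gamma-q/\gamma|(x)\to0$. For fixed $m$, the law of large numbers gives $G\to\int\varphi\varphi^\top q=I$, hence $\eta\to0$.

## 4.2 Concentration for fixed query

**Lemma 2** (Gaussian bound for fixed query). *In the setting of lemma 1, for all $t>0$,*
$$\mathbb P[\Delta(h)>t]\le2e^{-t^2/(2\sigma^2)}.$$

*Proof.* Let $\psi(\theta):=\log\mathbb E\,e^{\theta(\mu_{\mathcal S}(h)-\mu(h))}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\theta)$ is the variance of $\mu_{\mathcal S}(h)$ under the law proportional to $e^{\theta\mu_J(h)}\mathbb P[\mathcal S=J]$.

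By (2.2), this law is the polynomial DPP with weight $we^{\theta h/m}$. Lemma 1 thus gives $\psi''\le\sigma^2$ on $\mathbb R$, so $\psi(\theta)\le\sigma^2\theta^2/2$. Apply Markov's inequality with $\theta=\pm t/\sigma^2$. □

Reading $\psi''$ as a variance under a perturbed weight is a known device, used for central limit theorems by Berman 2018 and by Lemoine and Bardenet 2024. Here it gives a tail bound at every level, because lemma 1 holds for every weight.

## 4.3 Extension to all queries

**Theorem 1** (Uniform bound). *Let $w$ be any weight and $\mathcal S\sim\mathcal{DPP}(P_w)$. Let $\mathcal H$ be a set of $\ell$-Lipschitz functions $\mathcal X\to[0,M]$ with $\operatorname{pdim}\mathcal H\le d'$. Then for all $\varepsilon\in(0,M]$,*
$$\mathbb P[\exists h\in\mathcal H,\ \Delta(h)>\varepsilon]\le2\left(\frac{8M}\varepsilon\right)^{d'}\exp\left(-\frac{\varepsilon^2m^{1+1/d}}{512\,d^3\ell^2}\right).$$

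We prove this in section 4.4, after deducing the main result.

**Theorem 2** (Coreset bound for all queries). *Let $\mathcal S\sim\mathcal{DPP}(\tilde{\boldsymbol K}_m)$, suppose assumptions 1–3 hold, and put*
$$V:=d^3\ell^2m^{-1-1/d}+M^2\eta^2.$$
*Then for all $\varepsilon\in(0,M]$,*
$$\mathbb P\left[\exists f\in\mathcal F,\ |\hat L_{\mathcal S}(f)-L(f)|>\varepsilon L(f)\right]\le2\left(\frac{32M}\varepsilon\right)^{d'}\exp\left(-\frac{\varepsilon^2}{2048\,V}\right).\tag{4.1}$$
*Moreover, let $\delta\in(0,1)$, and let $n$ be large enough that $M\eta\le\varepsilon/4$. Then $\mathcal S$ is an $\varepsilon$-coreset with probability at least $1-\delta$ whenever*
$$m\ge\left(\frac{2048\,d^3\ell^2}{\varepsilon^2}\left(d'\log\frac{32M}\varepsilon+\log\frac2\delta\right)\right)^{\frac1{1+1/d}}.\tag{4.2}$$

*Proof.* If $M\eta>\varepsilon/4$, the right side of (4.1) is at least $2e^{-1/128}>1$. So suppose $M\eta\le\varepsilon/4$.

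Every $g\in\mathcal G_m$ then satisfies $\|\rho g-g\|_\infty\le\varepsilon/4$. Hence $\rho g$ takes values in $[0,2M]$, and $\Delta(g)>\varepsilon$ implies $\Delta(\rho g)>\varepsilon/2$. Multiplication by $\rho>0$ only rescales the thresholds of the tests, so it preserves pseudo-dimension.

Apply theorem 1 to $\mathcal H=\rho\,\mathcal G_m$, with $2M$ and $\varepsilon/2$ in place of $M$ and $\varepsilon$. The failure probability is at most
$$2\left(\frac{32M}\varepsilon\right)^{d'}\exp\left(-\frac{\varepsilon^2m^{1+1/d}}{2048\,d^3\ell^2}\right),$$
which gives both claims. □

Condition (4.2) is (1.2) with explicit constants. Inequality (4.1) implies (1.1), since $32M/\varepsilon\le(8eM/\varepsilon)^2$ and $2048\le256A$. Our $V$ has the form (1.3) whatever the rate at which $\eta\to0$: for fixed $m$ and large $n$, it is at most $2d^3\ell^2m^{-1-1/d}$.

## 4.4 Proof of theorem 1

We take one union bound over a deterministic cover. Covering Lipschitz functions through their values on a grid goes back to Kolmogorov and Tikhomirov 1959.

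*Proof.* If $d'=0$, then $\mathcal H$ has at most one element and lemma 2 suffices. Let $d'\ge1$, call $\beta$ the probability to be bounded, and set
$$u:=\frac\varepsilon8,\qquad b:=\frac Mu\ge8,\qquad T:=\frac{u^2m^{1+1/d}}{2d^2\ell^2},\qquad U:=\frac{u^2}{\sigma^2}=\max\left\{T,\frac m{b^2}\right\}.$$
It is enough to prove
$$\beta\le2b^{4dd'}e^{-T}.\tag{4.3}$$
Indeed, $\beta\le1$ then gives $\beta\le\beta^{1/(4d)}\le2b^{d'}e^{-T/(4d)}$, which is the theorem. We may assume $T\ge dd'$, as (4.3) is otherwise trivial. In particular $U\ge T\ge1$.

*The cover.* Split $[-1,1]^d$ into $k^d$ equal cubes, where $k:=\lceil2\sqrt d\,\ell/u\rceil$. Each $h\in\mathcal H$ varies by at most $u$ on the data in any one cube. Choose a data point $z$ in each occupied cube, and consider the $N\le bk^d$ tests "$h(z)\ge ju$", for integers $1\le j\le b$.

Two functions with the same answers differ by at most $u$ at the chosen points, hence by at most $3u$ on $\mathcal X$. Their deviations $\Delta$ thus differ by at most $6u$. Form $\mathcal H'\subseteq\mathcal H$ by keeping one function for each pattern. By lemma 2,
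$$\beta\le\mathbb P[\exists h\in\mathcal H',\ \Delta(h)>2u]\le2|\mathcal H'|e^{-2U}.$$

*Its size.* The definition of $T$ and the inequality $m\le b^2U$ give
$$\left(\frac{2\sqrt d\,\ell}u\right)^2=\frac{2m^{1+1/d}}{dT}\le2y^2,\qquad\text{where }y^2:=\frac{(b^2U)^{1+1/d}}T\ge64.$$
Therefore $k\le2y$, and
$$N\le2^db^{d+2}(U/T)^{d/2}\,U^{1/2}\le\lambda U,\qquad\text{where }\lambda:=b^{4d}(U/T)^d.$$
By (1.4), $|\mathcal H'|\le\lambda^{d'}e^U$, so that
$$\beta\le2b^{4dd'}(U/T)^{dd'}e^{-U}.$$
Finally $(U/T)^{dd'}\le(U/T)^T\le e^{U-T}$, which proves (4.3). □

## 4.5 Discussing the exact variance

The main proof is now complete. This section settles the other reading of (1.1), in which $V$ is the supremum $V_*$ of $\operatorname{Var}[\mu_{\mathcal S}(g)]$ over the normalized queries of all ranks.

**Inequality (1.1) fails with $V=V_*$.** Take two data points $x_1\ne x_2$, the single query $f=\mathbb 1_{\{x_1\}}$, and $m=1$. Choose $q$ so that $\mathbb P[\mathcal S=\{x_2\}]=\tau\le1/2$. The normalized queries of ranks $1$ and $2$ are $f/(1-\tau)$ and $2f$. The assumptions hold with $M=2$, $d'=0$ and some $\ell$, and $V_*\le4\tau$. At $\varepsilon=1/2$, inequality (1.1) would give
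$$\tau\le16e^{-1/(4096A\tau)},$$
which is false for small $\tau$. The error enters at the report's eq. (4.11), which uses the Gaussian branch of the Breuer–Duits inequality outside its range.

**Conjecture 1 of the report also fails.** It concerns two independent samples of equal law. It bounds the probability that some $h$ separates their means by $\varepsilon$ by a product of two factors: an empirical covering number, and the largest probability that a fixed $h$ separates them by $\varepsilon/2$.

Take samples consisting of one uniform point, the indicators of singletons, and $\varepsilon=1/2$. The first probability is $1-1/n$, while the two factors are at most $3$ and $2/n$. This is a contradiction for $n\ge8$.

Restoring the second branch of the Breuer–Duits inequality repairs (1.1), with the report's constants.

**Proposition 1** (Exact-variance bound). *Let $\mathcal S$ be any projective DPP of rank $m$. Let $\mathcal H\subseteq[0,M]^{\mathcal X}$ satisfy $\operatorname{pdim}\mathcal H\le d'$ and $\operatorname{Var}[\mu_{\mathcal S}(h)]\le V_*$ for all $h\in\mathcal H$. Then for all $\varepsilon\in(0,M]$,*
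$$\mathbb P[\exists h\in\mathcal H,\ \Delta(h)>\varepsilon]\le16\left(\frac{8eM}\varepsilon\right)^{2d'}e^{-E},\qquad E:=\min\left\{\frac{\varepsilon^2}{256AV_*},\ \frac{\varepsilon m}{48M}\right\}.$$
*In particular, (1.1) holds with $V=V_*$ whenever $\varepsilon\le16AmV_*/(3M)$.*

*Proof.* Rescale so that $M=1$. We use two published results.

- Breuer and Duits 2013, Theorem 3.1: for $h\in\mathcal H$ and $t>0$, $\mathbb P[\Delta(h)>t]\le2\exp(-\min\{t^2/(4AV_*),\,tm/6\})$.
- Haussler 1995: for $R\ge1$, the class $\mathcal H$ contains a $1/R$-cover $\mathcal H'$ in $L^1(\mu)$ of size at most $e(d'+1)(2eR)^{d'}\le e(4eR)^{d'}$.

We may assume $\varepsilon m\ge48$, since the claimed bound otherwise exceeds $1$. Put $R:=\lceil32e^2/\varepsilon\rceil$ and $k:=\lceil\varepsilon m/8\rceil$, so that $2k/m+1/R\le\varepsilon/2$. Fix $h_0\in\mathcal H'$ and let
$$\mathcal D:=\{|h-h_0|\ :\ h\in\mathcal H,\ \mu(|h-h_0|)\le1/R\}.$$
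Let $\mathcal B$ be the event that $\sum_{x\in\mathcal S}v(x)\ge2k$ for some $v\in\mathcal D$. Outside $\mathcal B$, every $h$ covered by $h_0$ satisfies $\Delta(h)\le\Delta(h_0)+\varepsilon/2$.

If $v$ witnesses $\mathcal B$, the sum of $v(y_1)\cdots v(y_k)$ over ordered $k$-tuples of distinct points of $\mathcal S$ is at least $k^k$, because $0\le v\le1$. Hadamard's inequality gives $\mathbb P[J\subseteq\mathcal S]\le\prod_{x\in J}m\mu(\{x\})$. With $Y_1,\dots,Y_{kR}$ i.i.d. of law $\mu$, Markov's inequality thus yields
$$\mathbb P[\mathcal B]\le\left(\frac mk\right)^k\mathbb E\sup_{v\in\mathcal D}\prod_{i\le k}v(Y_i).$$

We bound this expectation by double sampling, in the manner of Haussler and Welzl 1987. Call $v$ *light* if $\sum_{i\le kR}v(Y_i)\le3k$. Given $Y_1,\dots,Y_k$, each $v\in\mathcal D$ is light with probability at least $1/2$, by Markov's inequality. So restricting the supremum to light functions costs at most a factor $2$.

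Condition on the multiset of all the $Y_i$, and apply (1.4) with $\lambda=R^2$ to the $kR^2$ tests "$h(Y_i)\ge j/R$", $1\le j\le R$. This gives at most $R^{2d'}e^k$ light functions $v_0$ such that every light $v$ is bounded by some $v_0+1/R$ at all the $Y_i$.

Each $v_0+1/R$ has average at most $4/R$ on these points. By Maclaurin's inequality, its product over a uniformly random $k$-subset of them has mean at most $(4/R)^k$. Therefore
$$\mathbb P[\mathcal B]\le2R^{2d'}\left(\frac{4em}{kR}\right)^k\le2R^{2d'}e^{-k}\le2R^{2d'}e^{-4E}.$$

Also $\mathbb P[\Delta(h_0)>\varepsilon/2]\le2e^{-4E}$ by Breuer and Duits. Summing over $h_0$, the probability $\beta$ in the statement is at most $4e(4eR^3)^{d'}e^{-4E}$. Since $4e\le R\le(8e/\varepsilon)^2$, we conclude that
$$\beta\le\beta^{1/4}\le2R^{d'}e^{-E}\le2(8e/\varepsilon)^{2d'}e^{-E}.\qquad\square$$

# Chapter 5. Conclusion and perspectives

The improved sample complexity rests on two properties of polynomial DPPs. Multiplication by a coordinate moves only $\mathcal O(m^{1-1/d})$ monomials out of the list, and the family is stable under exponential tilting. The Lipschitz assumption then supplies a deterministic cover, so no symmetrization is needed.

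The report asks whether the detour through continuous DPPs can be avoided. Theorem 1 shows that it can. It applies to any weight, including $w=1$, and to any data set on which the listed monomials are independent. If the Lipschitz assumption is placed on the normalized queries themselves, it gives the coreset bound with no density estimate and no large-$n$ condition.

We have not optimized the constants, and we leave open whether the factor $\log(M/\varepsilon)$ can be removed.

# Bibliography

Chakraborty Diptarka, Mukherjee Satyaki, Revankar Gaurav Vallabhdas, and Tran Hoang-Son (2026). *Beyond Worst-Case Coreset Bounds for k-Clustering via Determinantal Sampling*. arXiv:2609.06394.

Jaquard Hugo and Keriven Nicolas (2026). *Statistical Consistency of Discrete-to-Continuous Limits of Determinantal Point Processes*. arXiv:2603.01670.

Tran Hoang-Son, Gupta Pranav, Bardenet Rémi, and Ghosh Subhroshekhar (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.

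Bardenet Rémi, Ghosh Subhroshekhar, Simon-Onfroy Hugo, and Tran Hoang-Son (2024). "Small coresets via negative dependence: DPPs, linear statistics, and concentration". In: *NeurIPS*. arXiv:2411.00611.

Lemoine Thibaut and Bardenet Rémi (2024). *Monte Carlo methods on compact complex manifolds using Bergman kernels*. arXiv:2405.09203.

Simon-Onfroy Hugo (n.d.). *Improving sample complexity of coresets with determinantal point processes*. Master MVA internship report.

Bardenet Rémi, Ghosh Subhroshekhar, and Lin Meixia (2021). *Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD*. arXiv:2112.06007.

Bardenet Rémi and Hardy Adrien (2020). "Monte Carlo with Determinantal Point Processes". In: *Annals of Applied Probability*. arXiv:1605.00361.

Tremblay Nicolas, Barthelmé Simon, and Amblard Pierre-Olivier (2019). "Determinantal Point Processes for Coresets". In: *Journal of Machine Learning Research* 20. arXiv:1803.08700.

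Berman Robert J. (2018). "Determinantal point processes and fermions on polarized complex manifolds: bulk universality". In: *Algebraic and Analytic Microlocal Analysis*. Springer.

Hardy Adrien (2017). *Polynomial Ensembles and Recurrence Coefficients*. arXiv:1709.01287.

Breuer Jonathan and Duits Maurice (2013). *The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles*. arXiv:1301.2061.

Haussler David (1995). "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension". In: *Journal of Combinatorial Theory, Series A* 69, pp. 217–232.

Haussler David and Welzl Emo (1987). "ε-nets and simplex range queries". In: *Discrete & Computational Geometry* 2, pp. 127–151.

Sauer Norbert (1972). "On the density of families of sets". In: *Journal of Combinatorial Theory, Series A* 13, pp. 145–147.

Shelah Saharon (1972). "A combinatorial problem; stability and order for models and theories in infinitary languages". In: *Pacific Journal of Mathematics* 41, pp. 247–261.

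Kolmogorov Andrey N. and Tikhomirov Vladimir M. (1959). "ε-entropy and ε-capacity of sets in function spaces". In: *Uspekhi Matematicheskikh Nauk* 14.2, pp. 3–86.
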